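\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Pref}{\mathrm{Pref}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Stop}{\mathrm{Stop}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\PAD}{\mathrm{PAD}}
\newcommand{\PRS}{\mathrm{PRS}}

\title{Model checking for Process Rewrite Systems:\\
the decidable action-based properties\\ cannot be enumerated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

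\begin{abstract}
Model checking of Process Rewrite Systems (PRSs) against action-based linear temporal logic (ALTL) is undecidable, and a series of papers has isolated larger and larger decidable fragments. We show that this search cannot be completed. Call a formula, given with its finite alphabet, \emph{decidable} for a class of systems if model checking that one formula over the class is decidable. The decidable formulae are not recursively enumerable, either for PRSs or for the subclasses PA and PAD. From any recursively enumerable set of them one can compute a safety formula that is decidable for all PRSs and equivalent to no member of the set. For PA and PAD we prove more. The set of decidable formulae is $\Pi^0_2$-hard, so the undecidable formulae cannot be enumerated either, and no computable function bounds the time complexity of all decidable formulae. The results hold both for model checking over all runs and for model checking restricted to infinite runs.
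\end{abstract}

\section{Introduction}

Programs that combine recursive procedures with dynamic creation of processes have infinitely many states, for two different reasons. Pushdown processes capture the first feature and Petri nets the second. Both models have a decidable model-checking problem for action-based linear temporal logic (ALTL). Mayr's Process Rewrite Systems (PRSs) \cite{mayr} unite the two and retain a decidable reachability problem. However, ALTL model checking is undecidable already for the subclass of PA processes \cite{bh}. The reason is that a formula can select the runs in which two recursive processes move in lock-step, and so make them communicate.

Bozzelli \cite{bozzelli} asked which interesting parts of ALTL remain decidable for PRSs. She proved decidability, on infinite runs, for a fragment that expresses invariants and fairness constraints. Later work enlarged the fragment and located the boundary among fragments defined by their temporal operators \cite{bkrs}. Such a boundary is coarse, since an undecidable fragment contains many harmless formulae. A complete answer would say, for each property, whether that property can be model checked. One could reasonably hope for an effective answer. A formula is only a finite automaton, and equivalence of formulae is decidable, so Rice's theorem is no obstacle.

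\medskip\noindent\emph{Our contribution}: We prove that there is no effective answer. Formulae range over arbitrary finite alphabets, and all those we construct are safety properties.
\begin{enumerate}
\item For each of the classes PA, PAD and PRS, the formulae with a decidable model-checking problem are not recursively enumerable (r.e.). Every r.e.\ set of such formulae can be effectively enlarged by a new property that is decidable for all PRSs. Thus there is no maximal r.e.\ decidable fragment.
\item For PA and PAD this set of formulae is $\Pi^0_2$-hard. Hence no r.e.\ list of undecidable cases is complete either. There is also an explicit formula whose model-checking problem for these two classes is decidable if and only if the $3n+1$ conjecture holds.
\item For PA and PAD, the decidable formulae have no common computable bound on their time complexity.
\end{enumerate}
The difficulty lies in the \emph{decidability} half of each reduction. A formula can inspect a computation only by comparing two processes in lock-step, and this is the very mechanism that causes undecidability. We must therefore design comparisons that no system can exploit. For PRSs we use the irrationality of $\sqrt2$: a system with unbounded concurrency has periodic behaviours, and these cannot imitate an irrational frequency. For PAD we use the fact that two context-free processes can guess two copies of an unbounded number in boundedly many unary exchanges, but not three.

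\medskip\noindent\emph{Plan of the paper}: Section 2 recalls PRSs and ALTL. Section 3 states the two main theorems and draws their consequences. Section 4 proves the theorem on unrestricted PRSs, and Section 5 the theorem on PA and PAD. Three lemmata of Section 4 are proved in the Appendix.

\medskip\noindent\emph{Related Work}: The closest result is that of Bozzelli, K\v{r}et\'{\i}nsk\'y, \v{R}eh\'ak and Strej\v{c}ek \cite{bkrs}. They prove decidability, for weakly extended PRSs, of the fragment with strict eventually, strict always and their past versions. They also prove undecidability for PA with until alone, and with next and infinitely often. To and Libkin \cite{tl} give generic sufficient conditions for decidability. We know of no earlier result on the problem of recognizing the decidable formulae.

Amarilli and Paperman \cite{ap} classify fixed regular constraints on the linearizations of a finite partial order. From their example $(ab)^*+A^*aaA^*$ we take the idea that too much concurrency can make an instance trivially positive. Barloy, Cadilhac and Ockerlund \cite{bco} obtain a decidable classification of regular schedulers for a different question, the preservation of context-freeness.

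Our proofs borrow three further techniques. Balanced sequences are used to exclude periodicity as in Kari's tilings \cite{kari}. Interrupted procedure calls are represented by Petri net tokens as in context-bounded analysis \cite{abq}. The pumping of Petri net runs is due to Jan\v{c}ar and Leroux \cite{jancar,leroux}, and is developed in general form in \cite{assz}.

\section{Preliminaries}

\subsection{Process Rewrite Systems}

\emph{Terms} over a finite set of variables are given by
$t::=\varepsilon\mid X\mid t.t\mid t\| t$. Both operations are associative with unit $\varepsilon$, and $\|$ is commutative. A \emph{marking} is a parallel composition of variables, viewed also as a multiset.

\begin{Definition}
A \emph{PRS} over a finite alphabet $\Sigma$ is a finite set $\Re$ of rules $l\xrightarrow{a}r$, where $a\in\Sigma$ and $l\neq\varepsilon$, $r$ are terms. Such a rule yields the steps $C[l]\xrightarrow{a}C[r]$, for all contexts $C::=\Box\mid C\| t\mid t.C$.
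\end{Definition}

As in \cite{bozzelli}, the right operand of a sequential composition runs first. A PRS is a \emph{PAD} if no left-hand side contains $\|$. It is a \emph{PA} if all left-hand sides are variables, and a \emph{BPA} if moreover no rule contains $\|$. A \emph{derivation} is a sequence of consecutive steps, its \emph{trace} is its sequence of actions, and a \emph{run} is a maximal derivation. We write $\Pref(L)$ for the set of finite prefixes of words of $L$, and $\sh$ for the shuffle product.

\subsection{ALTL and safety formulae}

ALTL formulae over $\Sigma$ are given by
\[
\varphi::=\mathit{true}\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle a\rangle\varphi\mid\varphi\,U\,\varphi\qquad(a\in\Sigma).
\]
They are evaluated on the traces of runs. Here $U$ is until, and $\langle a\rangle\varphi$ says that the first action is $a$ and the remaining trace satisfies $\varphi$. The alphabet is regarded as part of the formula. Two formulae over one alphabet are \emph{equivalent} if they hold on the same finite and infinite words. Equivalence is decidable.

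For a class $\mathcal C$ of systems, $\MC(\mathcal C,\varphi)$ is the following problem: given $\Re\in\mathcal C$ over $\Sigma$ and a term $t$, do all runs from $t$ satisfy $\varphi$? In a second variant only infinite runs are considered. \emph{We fix either variant; every statement below holds for both.} Let $\Tr(\Re,t)$ be the set of finite prefixes of the traces of the runs under consideration.

From a star-free language $K\subseteq\Sigma^+$ one can compute a formula that holds exactly on the words with no prefix in $K$ \cite{dg}. We call it the \emph{safety formula of $K$}. It is violated by $(\Re,t)$ iff $\Tr(\Re,t)\cap K\neq\emptyset$. The star-free languages are closed under Boolean operations, concatenation and inverse morphisms. They are the languages of \emph{counter-free} deterministic automata, that is, those in which $q\cdot x^n=q$ with $n\ge1$ implies $q\cdot x=q$ \cite{dg}.

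\subsection{Known results}

Besides textbook facts on context-free languages and computability, we use the following.

\begin{Proposition}\label{known}
\begin{enumerate}
\item \emph{\cite{krs}} Reachability of a given pair (state, term) from another is decidable in the product of a PRS with a finite automaton whose only cycles are self-loops. This includes Petri net reachability.
\item \emph{\cite{bozzelli}} Given a PRS, a term and two sets of rules, it is decidable whether some infinite derivation from the term uses the first set infinitely often and the second finitely often.
\item \emph{\cite{vj}} The minimal elements of an upward closed set $U\subseteq\N^d$ are computable if one can decide, for $v\in(\N\cup\{\omega\})^d$, whether $U$ has an element $\le v$.
\item \emph{\cite{gs}} If $L\subseteq a_1^*\cdots a_d^*$ is context-free and the letters $a_i$ are distinct, then its exponent vectors form a finite union of linear sets in which every period has at most two nonzero coordinates.
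\item \emph{\cite{egh}} A Fractran program is a list of positive fractions. It repeatedly multiplies an integer by the first fraction that gives an integer, and halts when there is none. Halting on all positive integers is $\Pi^0_2$-complete.
\end{enumerate}
\end{Proposition}

\section{Decidable formulae}

\begin{Definition}
$\Dec(\mathcal C)$ is the set of formulae $\varphi$ such that $\MC(\mathcal C,\varphi)$ is decidable.
\end{Definition}

Clearly $\Dec(\PRS)\subseteq\Dec(\PAD)\subseteq\Dec(\PA)$. We study the following problem.

\begin{description}
\item[Problem 1:] \emph{Given an ALTL formula $\varphi$, determine whether $\varphi\in\Dec(\mathcal C)$.}
\end{description}

\subsection{Undecidability of Problem 1}

An instance $P$ of Post's correspondence problem consists of two nonerasing morphisms $f_1,f_2:\Delta^*\to\Delta^*$. A solution is a word $w\in\Delta^+$ with $f_1(w)=f_2(w)$.

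\begin{Theorem}\label{thmA}
From $P$ one can compute a safety formula $\varphi_P$ such that:
\begin{enumerate}
\item if $P$ has no solution, then $\MC(\PRS,\varphi_P)$ is decidable, by an algorithm computable from $P$;
\item if $P$ has a solution, then $\MC(\PA,\varphi_P)$ is undecidable, even for parallel compositions of two BPA processes.
\end{enumerate}
\end{Theorem}

\begin{Corollary}
For $\mathcal C\in\{\PA,\PAD,\PRS\}$, the set $\Dec(\mathcal C)$ is not r.e. From an index of an r.e.\ set $\mathcal F\subseteq\Dec(\PA)$ one can compute a safety formula in $\Dec(\PRS)$ that is equivalent to no member of $\mathcal F$.
\end{Corollary}

\begin{proof}
We have $\varphi_P\in\Dec(\mathcal C)$ iff $P$ is unsolvable, which gives the first claim. The instances $P$ such that $\varphi_P$ is equivalent to a member of $\mathcal F$ form an r.e.\ set $S$ of unsolvable instances. The set of all unsolvable instances is the complement of a many-one complete r.e.\ set, so it is productive \cite{rogers}. Hence we can compute an unsolvable $P\notin S$, and $\varphi_P$ is as required.
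\end{proof}

\begin{Definition}
A \emph{Collatz system} $G$ consists of a modulus $d\geq1$, a map $g:\N\to\N$ given by
\[
g(dk+r)=\alpha_rk+\beta_r\qquad(0\le r<d,\quad \alpha_r,\beta_r\in\N),
\]
and a set $\Stop\subseteq\N$ that is a union of a finite set and of residue classes modulo $d$. Let $T_G(n)\in\N\cup\{\infty\}$ be the least $i$ with $g^i(n)\in\Stop$. We say that $G$ \emph{terminates} if $T_G(n)$ is finite for all $n$.
\end{Definition}

\begin{Theorem}\label{thmB}
From $G$ one can compute a safety formula $\varphi_G$ such that:
\begin{enumerate}
\item if $G$ terminates, then $\MC(\PAD,\varphi_G)$ is decidable;
\item otherwise $\MC(\PA,\varphi_G)$ is undecidable, even for parallel compositions of two BPA processes.
\end{enumerate}
Moreover, for every total computable $f$ there is a terminating $G$ such that no algorithm solves $\MC(\PA,\varphi_G)$ in time $O(f)$.
\end{Theorem}

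\begin{Corollary}\label{corB}
$\Dec(\PA)$ and $\Dec(\PAD)$ are $\Pi^0_2$-hard. There is an explicit formula that belongs to either set if and only if the $3n+1$ conjecture holds.
\end{Corollary}

\begin{proof}
A Fractran program gives a Collatz system. Take for $d$ the product of the denominators, let $\Stop$ consist of $0$ and the residue classes to which no fraction applies, and put $g=0$ on these classes. So termination is $\Pi^0_2$-hard by Proposition \ref{known}(5). For the second claim take $g(2k)=k$, $g(2k+1)=6k+4$ and $\Stop=\{0,1\}$.
\end{proof}

\subsection{Two-coloured alphabets}

Both constructions use an alphabet
\[
\Sigma=\{\text{left},\text{right}\}\times\Gamma\times\mathbb Z_3 .
\]
The first component of a letter is its \emph{colour} and the last is its \emph{phase}. The two \emph{projections} of a word are its subsequences of left letters and of right letters. For $u\in\Gamma^*$ we write $u$ for its left copy and $\bar u$ for its right copy.

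Let $E_0$ be the star-free set of words $cwc'$ in which the letters $c,c'$ have the same colour, $w$ has only letters of the other colour, and the phase of $c'$ is not the phase of $c$ plus one. \emph{All other languages used to define our formulae ignore phases.}

\begin{Remark}\label{clash}
If $c,c'$ have the same colour, then $cc'\in E_0$ or $c'c\in E_0$. So if some colour occurs in both $u$ and $v$, then some word of $u\sh v$ has a factor in $E_0$.
\end{Remark}

\begin{Remark}\label{star}
If each of $x_1,\dots,x_r$ is a nonempty left word followed by a nonempty right word, then $\{x_1,\dots,x_r\}^*$ is star-free. Indeed, the colour changes determine the factorization, so membership is a condition on prefixes, suffixes and factors of bounded length. The same holds with the colours exchanged.
\end{Remark}

A \emph{context-free $\omega$-language} is a finite union of sets $UV^\omega$, with $U,V$ context-free and $\varepsilon\notin V$.

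\begin{Lemma}\label{pair}
Given nonempty context-free $\omega$-languages $U_1,U_2\subseteq\Gamma^\omega$, one can construct a BPA $\Re$ with variables $X_1,X_2$ such that no word of $\Tr(\Re,X_1\|X_2)$ has a factor in $E_0$ and, ignoring phases,
\[
\Tr(\Re,X_1\|X_2)=\Pref(U_1)\sh\overline{\Pref(U_2)}.
\]
\end{Lemma}

\begin{proof}
Colour $U_1$ left and $U_2$ right, and give each word the phases $0,1,2,0,\dots$. The results are context-free $\omega$-languages, because in a word of $UV^\omega$ infinitely many $V$-factors start in the same phase. For each nonempty component $UV^\omega$ we may assume $\varepsilon\notin U$. Take reduced grammars in Greibach normal form for $U$ and $V$. Their leftmost derivations define a BPA that generates a word of $U$ and then restarts the grammar of $V$ forever. Let $X_i$ have the initial rules of all components of $U_i$. No derivation deadlocks, so the two variants of $\Tr$ coincide.
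\end{proof}

\section{Results on unrestricted PRSs}

We first give a condition on a safety property that makes it decidable for all PRSs. We then construct a formula that meets the condition when $P$ has no solution.

\subsection{A sufficient condition for decidability}

\begin{Definition}
A language $K\subseteq\Sigma^+$ \emph{catches periodic pairs} if for all $p,q\in\Sigma^+$ there are $n\geq1$ and $w\in p^n\sh q^n$ such that $\Sigma^*w\Sigma^*\subseteq K\Sigma^*$.
\end{Definition}

\begin{Theorem}\label{criterion}
There is an algorithm that, given a PRS $\Re$, a term $t$ and a regular language $K$ that catches periodic pairs, decides whether $\Tr(\Re,t)\cap K\neq\emptyset$.
\end{Theorem}

For the proof we allow a \emph{silent} action $\tau$, which is omitted from traces. The other actions are \emph{visible}. A system is in \emph{normal form} if each rule is one of the following:
\begin{itemize}
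\item a \emph{parallel rule} $m\xrightarrow{a}m'$, where $m,m'$ are markings, $m'$ has at most two elements, and $a\in\Sigma\cup\{\tau\}$;
\item a silent \emph{call} $X\to Y.Z$, or a silent \emph{return} $Y.Z\to W$.
\end{itemize}

\begin{Lemma}\label{normal}
From $(\Re,t)$ one can compute a system in normal form and a variable $X_0$ such that $\Tr(\Re,t)=\Pref(L)$, where $L$ is the set of traces of the derivations $X_0\to^*\varepsilon$. If $\Re$ is a PAD, so is the new system.
\end{Lemma}

Fix such a system. A call $X\to Y.Z$ opens a \emph{frame}, whose \emph{body} is initially $Z$. The steps in the body, at any depth, are \emph{inside} the frame. The frame closes in one of two ways:
\begin{itemize}
\item the body becomes $o=\varepsilon$, which leaves the variable $W=Y$;
\item the body becomes a variable $o$, and a return $Y.o\to W$ is applied.
\end{itemize}
The finitely many tuples $c=(X,Z,o,W)$ allowed by the rules are the \emph{call types}. While a frame is open, steps inside it commute with steps outside it. Its opening can be delayed and its closing brought forward. In particular, a frame can be executed without interruption at any chosen moment of its lifetime.

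Let $\In(c)$ be the set of traces of the derivations $Z\to^*o$. To describe what can happen meanwhile, add a fresh variable $H$, fresh actions $\triangleleft,\triangleright$, and rules $X\xrightarrow{\triangleleft}H$ and $H\xrightarrow{\triangleright}W$. Let $\Out(c)$ be the set of $v\in\Sigma^*$ such that $u\triangleleft v\triangleright u'$ is the trace of a derivation $X_0\to^*\varepsilon$, for some $u,u'\in\Sigma^*$. Replacing $H$ by a frame, or conversely, gives two facts.
\begin{description}
\item[A] Every word of $\In(c)\sh\Out(c)$ is a factor of a word of $L$.
\item[B] Consider a frame of type $c$ in a derivation $X_0\to^*\varepsilon$. The actions inside it form a word of $\In(c)$. The actions outside it during its lifetime form a word of $\Out(c)$.
\end{description}

For $k\ge1$, call the system \emph{$k$-narrow} if, for every $c$, at least one of $\In(c)$ and $\Out(c)$ has no word of length $\geq k$. This is decidable by Proposition \ref{known}(1), using automata that count up to $k$.

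\begin{Lemma}\label{narrow}
Given $k$, a $k$-narrow system and a regular language $R$, it is decidable whether $L\cap R\neq\emptyset$.
\end{Lemma}

Call a language \emph{repetitive} if there is a nonempty word $p$ such that every power of $p$ is a factor of some word of the language.

\begin{Lemma}\label{pump}
Each of the languages $\In(c)$ and $\Out(c)$ is finite or repetitive.
\end{Lemma}

Lemmata \ref{normal}--\ref{pump} are proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{criterion}]
We must decide whether $L$ meets $K\Sigma^*$. Run two procedures in parallel. The first enumerates $L$ and stops on finding a word of $K\Sigma^*$. The second searches for a $k$ such that the system is $k$-narrow, and then applies Lemma \ref{narrow}.

Suppose the second procedure does not stop. Then $\In(c)$ and $\Out(c)$ are both infinite for some $c$. By Lemma \ref{pump} they are repetitive, say with words $p$ and $q$. By fact \textbf{A}, every shuffle of $p^n$ and $q^n$ is a factor of a word of $L$, for every $n$. Since $K$ catches periodic pairs, the first procedure stops.
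\end{proof}

\subsection{Proof of Theorem \ref{thmA}}

Let $\ell$ be the maximal length of the words $f_1(i),f_2(i)$ for $i\in\Delta$. Put
\[
\Gamma=(\Delta\cup\{\#_0,\#_1,\#_2\})\times\{1,2\}.
\]
The two components are the \emph{symbol} and the \emph{weight}. The symbols $\#_b$ are \emph{markers}, and $\#$ stands for any marker. The total weight of a word $u$ is $\mathrm{wt}(u)$. We define three languages, of which only $E_2$ depends on weights.

\begin{description}
\item[Correspondence errors.] $E_1$ consists of the words $\#\#$ and, for each $f\in\{f_1,f_2\}$, the words
\[
\#\,\bar\#\ \ i_1\overline{f(i_1)}\cdots i_j\overline{f(i_j)}\ \ z\qquad(j\geq0,\ i_1,\dots,i_j\in\Delta).
\]
Here $z$ has one of two forms. Either $z=\#\bar c$ with $c\in\Delta$. Or $z=i\,\bar v\bar c$, where $i\in\Delta$, $v$ is a proper prefix of $f(i)$, and $c$ is a symbol such that $vc$ is not a prefix of $f(i)$.

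\item[Frequency errors.] A \emph{1-group} is a left letter followed by one right letter. A \emph{2-group} is a left letter, of weight $s$ say, followed by $s$ right letters. Let a word have left projection $u$ and right projection $v$. As a sequence of 1-groups its \emph{score} is $\mathrm{wt}(v)-\mathrm{wt}(u)$. As a sequence of 2-groups its score is $\mathrm{wt}(v)-2|u|$. The set $E_2$ consists of the sequences of groups of one kind whose score has absolute value at least $2\ell+5$, and in which $u$ or $v$ has no marker.

\item[Agreement.] $S$ consists of the words whose subsequence of markers lies in
$\{\#_0\bar\#_0,\ \#_1\bar\#_1\}^*\,\#_2\bar\#_2$.
\end{description}
Let $K_P=\Sigma^*(E_0\cup E_1\cup E_2)\Sigma^*\cup S$.

\begin{Lemma}
$K_P$ is star-free.
\end{Lemma}

\begin{proof}
Remark \ref{star} handles $E_1$ and $S$. In $E_2$ the condition on markers is star-free, and we may stop at the first group at which the threshold is reached. For each kind of group, use an automaton that stores the number of right letters still due and the score, computed letter by letter. Only finitely many scores occur.

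Suppose that $q\cdot x^n=q$, where $n\geq 1$, $x\neq\varepsilon$ and $q$ is not the rejecting sink. Then $x$ has score zero. It also contains a left letter, so it determines the number of right letters due after it. Hence $q\cdot x=q$, and the automaton is counter-free.
\end{proof}

Let $\varphi_P$ be the safety formula of $K_P$. Part 1 of Theorem \ref{thmA} follows from Theorem \ref{criterion} and the next lemma.

\begin{Lemma}
If $P$ has no solution, then $K_P$ catches periodic pairs.
\end{Lemma}

\begin{proof}
Let $p,q\in\Sigma^+$. By Remark \ref{clash} we may assume that $p$ has only left letters and $q$ only right letters. It suffices to find a word of $E_1\cup E_2$ whose projections are factors of $p^\omega$ and $q^\omega$. Such a word is a factor of a shuffle of $p^n$ and $q^n$ for large $n$.

Suppose that both $p$ and $q$ contain a marker. Then $p^\omega$ has a factor $\#w\#$ and $q^\omega$ has a factor $\overline{\#w'\#}$, with $w,w'\in\Delta^*$. If $w$ is empty, use $\#\#$. Otherwise $w'\neq f(w)$ for some $f\in\{f_1,f_2\}$. Compare $w'\#$ with $f(w)$ from left to right. A mismatch gives a word of $E_1$ with the second form of $z$. If there is none, then $f(w)$ is a proper prefix of $w'$, and we obtain the first form.

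Suppose now that $p$ or $q$ has no marker. Put $\alpha=\mathrm{wt}(p)/|p|$ and $\beta=\mathrm{wt}(q)/|q|$. Arrange prefixes of $p^\omega$ and $q^\omega$ into $n$ groups. The score is
\[
n(\beta-\alpha)+O(1)\ \text{ for 1-groups},\qquad n(\alpha\beta-2)+O(1)\ \text{ for 2-groups}.
\]
If both scores were bounded, the rational number $\alpha$ would satisfy $\alpha^2=2$. So we obtain a word of $E_2$.
\end{proof}

For part 2, let $w$ be a solution and put $w'=f_1(w)=f_2(w)$. A \emph{left block} is a word $w\#_b$ and a \emph{right block} is a word $w'\#_b$. In either block the $i$-th letter has weight
\[
\lfloor i\sqrt2\rfloor-\lfloor(i-1)\sqrt2\rfloor\in\{1,2\}.
\]
Let $A_1,A_2\subseteq\{0,1\}^*$ be nonempty context-free languages. Let $U_1$ consist of the infinite sequences of left blocks whose marker indices spell a word of $A_12^\omega$. Define $U_2$ likewise from right blocks and $A_22^\omega$. Consider the system that Lemma \ref{pair} gives for $U_1,U_2$.

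Its traces have no factor in $E_0$. They have no factor in $E_1$, because each left marker is followed in its projection by $w\#$, and each right marker by $w'\#$.

We claim that they have no factor in $E_2$. Put $e(x)=\mathrm{wt}(x)-\sqrt2\,|x|$. This function is additive, and $|e(x)|<1$ for every factor $x$ of a block. The block lengths $N=|w|+1$ and $N'=|w'|+1$ satisfy $N\le N'\le\ell N$. Consider a factor of a trace that is a sequence of groups, with projections $u,v$. Then $|u|\le|v|\le2|u|$.
\begin{itemize}
\item If $u$ has no marker, it lies in one block. Then $|v|<2N'$, so $v$ meets at most three blocks.
\item If $v$ has no marker, it lies in one block. Then $|u|<\ell N$, so $u$ meets at most $\ell+1$ blocks.
\end{itemize}
In both cases $|e(u)|<\ell+1$ and $|e(v)|<3$. For 1-groups we have $|v|=|u|$, and the score is $e(v)-e(u)$. For 2-groups we have $|v|=\mathrm{wt}(u)$, and the score is $e(v)+\sqrt2\,e(u)$. Both have absolute value less than $2\ell+5$, which proves the claim.

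Therefore the system violates $\varphi_P$ iff it has a trace in $S$, that is, iff $A_1\cap A_2\neq\emptyset$. The word $w$ is a constant of this reduction, and intersection emptiness of context-free languages is undecidable. This proves Theorem \ref{thmA}. \qed

\section{Results on PA and PAD}

The formula $\varphi_P$ lets two processes communicate if they can show a finite certificate. The formula $\varphi_G$ will let them communicate only for as long as they follow an orbit of $g$ that avoids $\Stop$.

\subsection{The formula $\varphi_G$}

Let $\Gamma$ consist of a letter $a$ and the \emph{markers}
\[
(j,r,b)\in\mathbb Z_6\times\{0,\dots,d-1\}\times\{0,1,2\}.
\]
A \emph{block} is a word $a^k(j,r,b)$. Its \emph{value} is $dk+r$ and its \emph{message} is $b$. The blocks of a sequence are numbered from $0$. The sequence is \emph{legal} if no value lies in $\Stop$ and, for every $i$, block $i$ has $j=i\bmod 6$. Legal sequences form a star-free language.

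The blocks $3s,3s+1,3s+2$ form \emph{sweep} $s$. The \emph{sender} of this sweep is the colour left if $s$ is even, and right if $s$ is odd. The other colour is the \emph{receiver}. Let $\delta$ be the morphism $c\mapsto c\bar c$, which describes lock-step execution.

We need a way to exhibit a sender's block of value $n$ together with a receiver's block of value different from $g(n)$. Let $x$ and $y$ be the letter $a$ in the sender's and the receiver's colour. Let $\mu,\nu$ be markers in these two colours, with second components $r,r'$. The \emph{mismatch words} are
\[
\begin{array}{ll}
(x^dy^{\alpha_r})^m\,x^iy^j\mu\nu
 &\text{if }\alpha_r>0,\ \ (i<d\text{ or }j<\alpha_r),\ \ \alpha_ri+\beta_r\neq dj+r';\\[3pt]
x^iy^j\mu\nu&\text{if }\alpha_r=0,\ \ \beta_r\neq dj+r',
\end{array}
\]
where $m,i,j\in\N$. One factor $x^dy^{\alpha_r}$ adds $d\alpha_r$ both to $g(n)$ and to the receiver's value. So two blocks, of values $n$ and $n'$, are the projections of a mismatch word exactly when $n'\neq g(n)$. The mismatch words form a star-free language. This follows from Remark \ref{star}, because in the first line fixing $i$ or $j$ excludes at most one value of the other exponent.

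Let $F$ consist of the following words.
\begin{description}
\item[Goal words:] $\delta(u)$, where $u$ is legal and its last block has message $2$.
\item[Check words:] $\delta(u)\,v_1v_2v_3$, where $u$ is legal and has $3s+1$ blocks for some $s\ge0$. With the roles of sweep $s$, the word $v_1$ consists of four receiver's blocks, $v_2$ of zero or one sender's block, and $v_3$ is a mismatch word.
\end{description}
Thus a check word compares the sender's block $3s+1$ or $3s+2$ with the receiver's block $3s+5$. The suffix $v_1v_2v_3$ has at most seven markers. The number of blocks of $u$ modulo $6$ can be read from its last marker, so $F$ is star-free. Let $\varphi_G$ be the safety formula of $\Sigma^*E_0\cup F$.

\subsection{Decidability for terminating systems}\label{upper}

Let $G$ terminate. Consider a PAD, and let $L$ be given by Lemma \ref{normal}.

\begin{Lemma}\label{forks}
One can decide whether a word of $L$ has a factor in $E_0$. If none has, one can compute a finite set $\Phi$, a context-free language $L_0$ over $\Sigma\cup\Phi$ and, for each $e\in\Phi$, nonempty context-free languages $L_e^1$ of left words and $L_e^2$ of right words, such that $L$ results from $L_0$ by the substitution $e\mapsto L_e^1\sh L_e^2$.
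\end{Lemma}

\begin{proof}
In a PAD, parallel components evolve independently. So the traces of the derivations $X\to^*o$, where $o$ is a variable or $\varepsilon$, are generated from a nonterminal $[X,o]$ by the following grammar with shuffle. We read $\tau$ as the empty word.
\[
\begin{array}{ll}
{[X,X]}\to\varepsilon,\\
{[X,\varepsilon]}\to b&\text{for a rule }X\xrightarrow{b}\varepsilon,\\
{[X,o]}\to b\,[Y,o]&\text{for a rule }X\xrightarrow{b}Y,\\
{[X,o]}\to b\,([Y,o]\sh[Z,\varepsilon])&\text{for a rule }X\xrightarrow{b}Y\|Z,\text{ in either order},\\
{[X,o]}\to[Z,o']\,[W,o]&\text{for a call type }(X,Z,o',W).
\end{array}
\]
Start from $[X_0,\varepsilon]$, remove the useless nonterminals, and compute the colours that each remaining one can produce. If the two operands of some shuffle share a colour, Remark \ref{clash} gives a factor in $E_0$.

Otherwise, replace a shuffle by concatenation whenever one operand generates only $\varepsilon$. Let $\Phi$ be the set of remaining shuffles. Each has one purely left and one purely right operand. No member of $\Phi$ is reachable from such an operand, so the operands generate context-free languages. Treating $\Phi$ as a set of terminals gives $L_0$.

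Finally, having a factor in $E_0$ depends only on the two projections of a word. It can therefore be tested on the context-free language obtained by substituting $L_e^1L_e^2$ for $e$.
\end{proof}

Assume from now on that no such factor occurs, and ignore phases. It remains to decide whether $\Pref(L)$ meets $F$. The factors substituted for the symbols of $\Phi$ are called \emph{episodes}. Words of $\Pref(F)$ are called \emph{live}. For $k\geq1$ consider the following statement.
\begin{description}
\item[$Q_k$:] Some word of $L$, with some decomposition into letters and episodes, has a live prefix that belongs to $F$ or contains $k$ markers of a single episode.
\end{description}

\begin{Lemma}\label{Qk}
Given $k$, it is decidable whether $Q_k$ holds.
\end{Lemma}

\begin{proof}
Fix a deterministic automaton for $F$. A shortest prefix witnessing $Q_k$ contains at most $k$ markers of each episode.

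Fix $e\in\Phi$, states $q,q'$ and $j\le k$. We can decide whether some word of $L_e^1\sh L_e^2$ with exactly $j$ markers leads from $q$ to $q'$, as follows. There are finitely many choices for the marker sequences of the two projections. Once they are fixed, the projections are determined by the numbers of letters $a$ before, between and after their markers. By Parikh's theorem, the vectors of these numbers that arise from words leading from $q$ to $q'$ form an effectively semilinear set. So do the vectors that arise from $L_e^1\times L_e^2$. We test whether the two sets intersect. The same method applies to $\Pref(L_e^1)\sh\Pref(L_e^2)$, which covers a final incomplete episode.

With these answers we build a finite automaton over $\Sigma\cup\Phi$ that guesses the witnessing prefix, crossing each episode in one transition. Then $Q_k$ holds iff this automaton accepts a word of $L_0$.
\end{proof}

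\begin{Lemma}\label{bound}
If $\Pref(L)\cap F=\emptyset$, then $Q_k$ fails for some $k$.
\end{Lemma}

\begin{proof}
Suppose that every $Q_k$ holds. There are finitely many pairs consisting of an automaton state and a symbol of $\Phi$. Hence we can fix $e\in\Phi$ and one word $z$, preceding an episode of $e$ in a word of $L$, such that $zw$ is live for words
\[
w\in\Pref(L_e^1)\sh\Pref(L_e^2)
\]
with arbitrarily many markers. Note that $zw\in\Pref(L)$ for every $w$ in this shuffle.

Let $z_1,z_2$ be the projections of $z$, and put $M_i=z_i\Pref(L_e^i)$, viewed as a language over $\Gamma$. Choose $t$ such that $z$ has fewer than $6t$ markers. Every live word has a prefix $\delta(u)$, with $u$ legal, that contains all but at most seven of its markers. It follows that the colours in $z$ alternate, starting with left. It also follows that the set
\[
\mathcal U=\{u\in M_1\cap M_2: u\text{ is a legal sequence of at least }3t+6\text{ blocks}\}
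\]
has members with arbitrarily many blocks.

\medskip\noindent\textbf{Claim 1.} \emph{Let $s\geq t$. Let $u_1\in M_1$ and $u_2\in M_2$ be sequences of at least $3s+6$ blocks whose first $3s+1$ blocks form the same legal sequence $u_0$. Regard $u_1$ as left and $u_2$ as right. If $n$ is the value of block $3s+1$ or $3s+2$ of the sender of sweep $s$, then the receiver's block $3s+5$ has value $g(n)$.}

Otherwise there is a check word that starts with $\delta(u_0)$ and whose projections are prefixes of $u_1$ and $u_2$. The words $z_1,z_2$ have at most $3t$ markers each, so they are prefixes of $u_0$. Since the colours of $z$ alternate, $z$ is a prefix of $\delta(u_0)$. The rest of the check word lies in $\Pref(L_e^1)\sh\Pref(L_e^2)$. So the check word is in $\Pref(L)$, contrary to the hypothesis.

\medskip\noindent\textbf{Claim 2.} \emph{Block $3t+5$ takes only finitely many values in $\mathcal U$.}

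Suppose not. Truncate the members of $\mathcal U$ to $3t+6$ blocks, and fix a marker sequence for which the last value is still unbounded. Identify a sequence having these markers with the vector in $\N^{3t+6}$ that counts the letters $a$ in each block.

Apply Proposition \ref{known}(4) to the sequences of this form in $M_1$ and in $M_2$, after giving each block its own letter and deleting the markers. We obtain linear sets $\Lambda_i\subseteq M_i$ such that the last coordinate is unbounded on $\mathcal U\cap\Lambda_1\cap\Lambda_2$. Let $P_i$ be the matrix whose columns are the periods of $\Lambda_i$. Each column has at most two nonzero entries.

Consider the cone of nonnegative rational vectors $\lambda=(\lambda_1,\lambda_2)$ that satisfy
\begin{equation}\label{cone}
(P_1\lambda_1)_j=(P_2\lambda_2)_j\qquad(0\le j\le3t).
\end{equation}
Take a sequence in $\mathcal U\cap\Lambda_1\cap\Lambda_2$ with strictly increasing last coordinate, and represent each member in both linear sets. By Dickson's lemma, the coefficients of some member $u$ are componentwise at most those of a later member. The difference $\lambda$ lies in the cone. Moreover, $P_\rho\lambda_\rho$ has a positive last coordinate, where $\rho\in\{1,2\}$ denotes the receiver of sweep $t$. The cone is generated by its extreme rays, so we can choose an integral $\lambda$ with this property on an extreme ray.

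Let $J$ be the support of $\lambda$. By extremality, the system (\ref{cone}) restricted to the columns in $J$ has rank $|J|-1$. So at least $|J|-1$ of its rows are nonzero. Each such row has at least two nonzero entries, because it annihilates a positive vector. The periods indexed by $J$ have at most $2|J|$ nonzero entries altogether. Thus \emph{at most two} of these entries lie in coordinates greater than $3t$. One of them is in the receiver's coordinate $3t+5$. Consequently the sender's vector $P_{3-\rho}\lambda_{3-\rho}$ vanishes in coordinate $3t+1$ or in coordinate $3t+2$.

Put $u_i=u+nP_i\lambda_i\in\Lambda_i$. By (\ref{cone}), the sequences $u_1,u_2$ agree on their first $3t+1$ blocks. These blocks are legal for large $n$, since each value either stays as in $u$ or tends to infinity within its residue class. As $n$ grows, the value of the receiver's block $3t+5$ tends to infinity, while one of the sender's blocks $3t+1,3t+2$ stays constant. This contradicts Claim 1 and proves Claim 2.

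\medskip
Now take $u\in\mathcal U$ and apply Claim 1 with $u_1=u_2=u$. The values of the blocks $3t+5,3t+8,3t+11,\dots$ form a segment of an orbit of $g$. This segment avoids $\Stop$, and by Claim 2 it starts in a fixed finite set. Since $G$ terminates, its length is bounded. But $\mathcal U$ has members with arbitrarily many blocks, a contradiction.
\end{proof}

To decide whether $\Pref(L)$ meets $F$, enumerate $\Pref(L)$ while evaluating $Q_1,Q_2,\dots$. Answer yes on finding a word of $F$, and no on finding a false $Q_k$. Both answers are correct, and by Lemma \ref{bound} one of them is eventually given. This proves part 1 of Theorem \ref{thmB}.

\subsection{Lower bounds}

Two processes cannot guess three copies of an unbounded number. They can, however, start from three copies of a constant and pass them back and forth.

\begin{Lemma}\label{honest}
From $G$, $n\in\N$ and nonempty context-free languages $A_1,A_2\subseteq\{0,1\}^*$ one can compute a parallel composition of two BPA processes that violates $\varphi_G$ iff some $w\in A_1\cap A_2$ satisfies $2|w|+1<T_G(n)$.
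\end{Lemma}

\begin{proof}
A \emph{piece} is a sequence of six blocks with values
\[
n_1,\ n_2,\ n_3,\ g(n_3),\ g(n_2),\ g(n_1)\qquad(n_1,n_2,n_3\in\N).
\]
For fixed markers the pieces form a context-free language, because the block lengths are subject to three nested linear equations.

A word of $U_1$ consists of three blocks of value $n$ followed by infinitely many pieces. A word of $U_2$ consists of infinitely many pieces. In both, block $i$ has $j=i\bmod6$, and the blocks of even sweeps have message $0$. The three blocks of each odd sweep share a message. These messages must spell a word of $A_12^\omega$ in $U_1$, and a word of $A_22^\omega$ in $U_2$. Each piece contains exactly one odd sweep, so $U_1,U_2$ are context-free $\omega$-languages. Apply Lemma \ref{pair}.

Each colour is the receiver in the first half of its pieces and the sender in the second half. By induction on $s$, if a word of $U_1$ and a word of $U_2$ agree on their first $3s$ blocks, then all the sender's blocks in sweep $s$ have value $g^s(n)$. If they also agree on block $3s$, then the receiver's block $3s+5$ has value $g^{s+1}(n)$. So no check word is a trace, and the only possible violations are goal words.

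A goal word requires both message sequences to begin with $w2$ for the same $w\in A_1\cap A_2$. The first message $2$ then occurs in sweep $2|w|+1$, and legality requires $2|w|+1<T_G(n)$. Conversely, given such a $w$, let both processes use the value $g^s(n)$ throughout each sweep $s$. Their lock-step execution produces a goal word.
\end{proof}

If $T_G(n)=\infty$ for some $n$, the lemma reduces intersection emptiness of context-free languages to $\MC(\PA,\varphi_G)$. This proves part 2 of Theorem \ref{thmB}.

It remains to prove the last assertion. Suppose that for every terminating $G$ some program solves $\MC(\PA,\varphi_G)$ within time $cf+c$, for some constant $c$. Given any Collatz system $G$, program $\pi$ and numbers $c,n$, the recursion theorem effectively provides a deterministic Turing machine $M$ that behaves as follows on empty input.
\begin{enumerate}
\item It constructs nonempty context-free languages $A_1,A_2$ whose intersection is the set of binary codes of accepting computations of $M$ on empty input.
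\item It constructs the system of Lemma \ref{honest} for $G,n,A_1,A_2$.
\item It runs $\pi$ on this system with time limit $cf+c$. It accepts if $\pi$ answers ``satisfied'', and rejects otherwise.
\end{enumerate}
This machine always halts. So the length $h(G,\pi,c,n)$ of the code of its computation is a total computable function.

Suppose that $\pi$ is correct for $\varphi_G$ and respects the time limit. Then $M$ accepts, for otherwise $A_1\cap A_2$ would be empty and $\pi$ would answer ``satisfied''. So the system satisfies $\varphi_G$, although $A_1\cap A_2$ contains a word of length $h(G,\pi,c,n)$. Lemma \ref{honest} gives $T_G(n)\le2h(G,\pi,c,n)+1$.

Let $h^*(n)$ be the maximum of $2h(G,\pi,c,n)+1$ over all $G,\pi,c$ with codes at most $n$. We conclude that
\[
G\text{ terminates}\iff\exists m\,\forall n\ \ T_G(n)\le h^*(n)+m .
\]
The right-hand side is $\Sigma^0_2$. This is impossible, since termination is $\Pi^0_2$-hard, as shown in the proof of Corollary \ref{corB}. Theorem \ref{thmB} is proved. \qed

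\section*{Conclusion}

No recursively enumerable fragment of ALTL consists of exactly the formulae that can be model checked on PRSs. For PA and PAD the undecidable formulae cannot be enumerated either, and the decidable ones have no common computable time bound. Safety properties suffice for all these results.

Two questions remain open. First, we do not know whether $\Dec(\PRS)$ is $\Pi^0_2$-hard. The argument of Subsection \ref{upper} uses the complete independence of the two sides of an episode, which synchronization rules destroy. Second, we do not know whether model checking a fixed formula can have an intermediate r.e.\ Turing degree.

\newpage
\appendix
\noindent{\LARGE\textbf{APPENDIX}}

\section{Proof of Lemma \ref{normal}}

\textbf{Step 1: normal form.} This step is a variant of Mayr's construction \cite{mayr}. Let $\mathcal S$ be the finite set of nonempty subterms, modulo the equations, of $t$ and of the sides of the rules. Introduce a variable $[s]$ for each $s\in\mathcal S$, and put $[\varepsilon]=\varepsilon$. Take the following rules:
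\begin{itemize}
\item $[l]\xrightarrow{a}[r]$ for each rule $l\xrightarrow{a}r$ of $\Re$;
\item the silent \emph{unfolding} rules $[s\|s']\to[s]\|[s']$ and $[s.s']\to[s].[s']$, for $s,s'\neq\varepsilon$;
\item the reverse \emph{folding} rules, whenever the compound term is a subterm of a left-hand side of $\Re$;
\item a silent rule $X_{\mathrm{in}}\to[t]$, with $X_{\mathrm{in}}$ fresh.
\end{itemize}
This system $\Re_1$ is in normal form, and it is a PAD if $\Re$ is. Erasing brackets turns folding and unfolding steps into equalities, and visible steps into steps of $\Re$.

For the converse, define $\hat\varepsilon=\varepsilon$, $\hat X=[X]$, $\widehat{u\|v}=\hat u\|\hat v$ and $\widehat{s.u}=[s].\hat u$. In the last clause $s,u$ are nonempty and $s$ is not a sequential composition of nonempty terms. By induction on derivations, all brackets needed for a term reachable from $t$ belong to $\mathcal S$. A step $C[l]\to C[r]$ is simulated by folding $\hat l$ into $[l]$, applying the rule, and unfolding $[r]$. If $r=\varepsilon$ and this makes some $[s]$ active, we unfold $[s]$ instead.

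So finite traces are preserved, and infinite runs of $\Re$ correspond to derivations of $\Re_1$ with infinitely many visible steps.

\medskip\noindent\textbf{Step 2: divergent markings.} This step is needed only for the variant with infinite runs. Call a marking \emph{divergent} if it has a derivation in $\Re_1$ with infinitely many visible steps. The divergent markings form an upward closed set. Let $B$ be the set of its minimal elements. For a PAD they are single variables.

We compute $B$ by Proposition \ref{known}(3). Given a vector $v$ with some entries $\omega$, start from its finite part in parallel with a fresh variable $V$. Add a silent rule $V\to V\|X$ for each $X$ with $v(X)=\omega$. A divergent marking lies below $v$ iff some derivation uses visible rules infinitely often and the new rules finitely often. This is decidable by Proposition \ref{known}(2).

We claim that $w\in\Tr(\Re,t)$ iff $w$ is a prefix of the trace of a derivation
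\begin{equation}\label{div}
X_{\mathrm{in}}\to^*C[m]\qquad\text{with }m\in B.
\end{equation}
Such a derivation clearly extends to one with infinitely many visible steps. Conversely, take a derivation with infinitely many visible steps, and consider a term reached after the prefix $w$. Regard the top level as a frame. Among the frames open in this term, choose a deepest one inside which infinitely many visible steps occur. Each of its currently open children contains only finitely many visible steps. Complete at once the children that eventually close, and omit all further steps of the others. The variables then present in the chosen body form a divergent marking, which contains an element of $B$.

\medskip\noindent\textbf{Step 3: termination.} Add to $\Re_1$ a variable $D$ and two marked copies $X^\circ,X^\bullet$ of each variable $X$. For a marking $m$, let $m^\circ$ have all its elements marked $\circ$. Let $m^\bullet$ range over the copies with one element marked $\bullet$ and the others marked $\circ$; there is no such copy if $m=\varepsilon$. For $*\in\{\circ,\bullet\}$ add the following rules:
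\begin{itemize}
\item $m^*\xrightarrow{a}m'^*$ for each parallel rule $m\xrightarrow{a}m'$;
\item $X^*\to Y^*.Z$ and $X^*\to D.Z^*$ for each call $X\to Y.Z$;
\item $Y^*.Z\to W^*$ for each return $Y.Z\to W$;
\item the silent \emph{erasing} rules $D\to\varepsilon$, $X^\circ\to\varepsilon$, and $m^\bullet\to\varepsilon$ for $m\in B$.
\end{itemize}
For the variant with all runs, omit the mark $\bullet$ and put $X_0=X_{\mathrm{in}}^\circ$. For infinite runs, put $X_0=X_{\mathrm{in}}^\bullet$. Normal form and the PAD restriction are preserved.

Take a derivation $X_0\to^*\varepsilon$. Omit its erasing steps, remove the marks, and restore $Y$ in place of each $D$. The result is a derivation of $\Re_1$. Indeed, erasure occurs only at the top level and in frames headed by $D$, and these frames now simply remain open. In the second variant the mark $\bullet$ must have been erased, so the derivation has the form (\ref{div}).

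Conversely, take a finite derivation of $\Re_1$. Open with $D$ exactly the frames that are still open at its end, and mark the variables at the top level and directly in these frames. In the second variant, trace one element of $m$ back to $X_{\mathrm{in}}$, choosing one consumed variable at each step that produced it, and mark this chain $\bullet$. At the end erase everything. We obtain a derivation $X_0\to^*\varepsilon$ with the same trace. \qed

\section{Proof of Lemmata \ref{narrow} and \ref{pump}}

\subsection{Proof of Lemma \ref{narrow}}

Fix a deterministic automaton for $R$, with initial state $q_0$. An \emph{interface} is a sequence $\iota=(q_1,q_1')\cdots(q_j,q_j')$ of at most $k$ pairs of states. A derivation \emph{fits} $\iota$ if its trace has the form $w_1\cdots w_j$ with $q_i\cdot w_i=q_i'$ for all $i$. For $j=0$ this means that the trace is empty.

Let $S$ be a set of triples $(Z,o,\kappa)$, where $Z$ is a variable, $o$ is a variable or $\varepsilon$, and $\kappa$ is an interface. We define a Petri net $N(S,\iota)$. Its places are the variables, the \emph{control places} $(i,q)$ with $1\le i\le j$, and the \emph{pending places} $\langle W,\kappa\rangle$. Its transitions are:
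\begin{itemize}
\item $m\to m'$, for each silent parallel rule;
\item $m+(i,q)\to m'+(i,q\cdot a)$, for each visible rule $m\xrightarrow{a}m'$;
\item $(i,q_i')\to(i+1,q_{i+1})$, for $i<j$;
\item $X\to\langle W,\kappa\rangle$, for each call type $(X,Z,o,W)$ with $(Z,o,\kappa)\in S$;
\item $(i,q)+\langle W,(q,q')\kappa\rangle\to(i,q')+\langle W,\kappa\rangle$;
\item $\langle W,\kappa\rangle\to W$, when $\kappa$ is empty.
\end{itemize}
Start with $S=\emptyset$. Add $(Z,o,\iota)$ to $S$ whenever $o+(j,q_j')$ is reachable from $Z+(1,q_1)$ in $N(S,\iota)$; for $j=0$ the control tokens are omitted. There are finitely many triples, so this saturation is effective and terminates.

\emph{Soundness.} If $(Z,o,\iota)\in S$, then some derivation $Z\to^*o$ fits $\iota$. We use induction on the order in which triples are added. In a witnessing firing sequence, replace the creation of each pending token by the corresponding call. Choose a derivation of the body that fits $\kappa$, and cut it into parts accordingly. Execute the next part whenever a pair is removed from $\kappa$. Execute any remaining silent steps, and the return if there is one, when the token becomes $W$. The movement of the control token shows that the resulting derivation fits $\iota$.

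\emph{Completeness.} Consider a derivation $X_0\to^*\varepsilon$ together with the run of the automaton on its trace. By fact \textbf{B} and $k$-narrowness, the visible steps inside any frame form at most $k$ maximal intervals of the trace. The states at the ends of these intervals give an interface for the frame. Each interval of a child frame lies within an interval of its parent. So the body of the parent is simulated by the net, with its children represented by pending tokens. By induction from the innermost frames outwards, the triple of every frame belongs to $S$. The same argument applies to the top level, whose trace we treat as a single interval.

Thus $L\cap R\neq\emptyset$ iff $(X_0,\varepsilon,(q_0,q))\in S$ for some accepting state $q$. \qed

\subsection{Proof of Lemma \ref{pump}}

A \emph{net language} is the set of labels of the firing sequences from one given marking to another, in a Petri net whose transitions are labelled by letters or by $\varepsilon$.

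\medskip\noindent\textbf{Step 1: an infinite net language is repetitive.} This is the argument of \cite{jancar,leroux}. View a firing sequence as a word of pairs (current marking, transition). By the lemmata of Dickson and Higman, some accepted sequence
\[
m_0\xrightarrow{t_1}m_1\cdots\xrightarrow{t_l}m_l
\]
embeds into an accepted sequence $\sigma_0t_1\sigma_1\cdots t_l\sigma_l$ that has a longer label. In the latter, $t_i$ fires from $m_{i-1}+e_i$ for some $e_i\geq0$. Put $e_0=e_{l+1}=0$. Then $\sigma_i$ leads from $m_i+e_i$ to $m_i+e_{i+1}$. By monotonicity, $\sigma_i^n$ leads from $m_i+ne_i$ to $m_i+ne_{i+1}$. So $\sigma_0^nt_1\sigma_1^n\cdots t_l\sigma_l^n$ is accepted for every $n$, and some $\sigma_i$ has a nonempty label.

\medskip\noindent\textbf{Step 2: grammars.} A \emph{net grammar} is a context-free grammar with finitely many nonterminals and possibly infinitely many productions, in which the right-hand sides of each nonterminal form a finite union of net languages. We show that its language is finite or repetitive.

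Remove the unproductive nonterminals and then the unreachable ones. Erase from the right-hand sides all nonterminals that generate only $\varepsilon$. The result is still a net grammar. If it has finitely many productions, the usual pumping lemma applies. Otherwise Step 1 gives a nonempty word $\sigma$ all of whose powers occur in right-hand sides. Replace each nonterminal of $\sigma$ by a fixed nonempty word that it generates. Every power of the resulting word is a factor of a generated word.

\medskip\noindent\textbf{Step 3: the languages $\In(c)$ and $\Out(c)$.} For each of them we give a net grammar that generates a subset, which is infinite whenever the language is. By Step 2 this suffices.

Let $N$ be the net whose places are the variables. Its transitions are the parallel rules, with $\tau$ read as $\varepsilon$, and a transition $X\to W$ labelled $I_{Z,o}$ for each call type $(X,Z,o,W)$ such that $Z\to^*o$. The right-hand sides of the nonterminal $I_{Z,o}$ are the labels of the firing sequences of $N$ from $Z$ to $o$.

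Every word generated by $I_{Z,o}$ is the trace of a derivation $Z\to^*o$. Conversely, by executing all frames without interruption, we see that $I_{Z,o}$ generates a permutation of every such trace. This settles $\In(c)$.

For $\Out(c)$, add nonterminals $O_{Z,o}$, with start symbol $O_{X_0,\varepsilon}$. Suppose that $c'=(X',Z',o',W')$ is a call type and that, for some markings $m,m'$, the net $N$ has firing sequences
\begin{equation}\label{three}
Z\to^*m+X',\qquad m\to^*m'\ \text{ with label }v,\qquad m'+W'\to^*o .
\end{equation}
Then include the production $O_{Z,o}\to v\,O_{Z',o'}$. If $c'=c$, include also $O_{Z,o}\to v$. For fixed $Z,o,c'$, these words $v$ form a net language: use three control places for the three stages, and erase the labels in the first and last stage.

Every generated word lies in $\Out(c)$. Its derivation in the grammar describes a chain of nested frames that ends in $H$. Execute the first stages of (\ref{three}) from the outside inwards, then $\triangleleft$, then the middle stages in order, then $\triangleright$, and finally the last stages from the inside outwards.

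Conversely, take a derivation witnessing $w\in\Out(c)$. The top level and the frames that contain $H$ form a chain. Execute every other child of a frame in this chain without interruption. If the lifetime of such a child meets the period in which $H$ is present, execute it during that period. This does not decrease the number of visible steps in the period. Each level of the chain now has the form (\ref{three}), where the middle stage is the lifetime of the next frame in the chain, or of $H$. Together, the middle stages include all visible steps of the period. So the grammar generates a word of length at least $|w|$. \qed

\end{document}
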